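\documentclass[12pt]{amsart}
\usepackage{lmodern,amsmath,amssymb,latexsym}
\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Ac{{\mathcal A}}
\def\Fc{{\mathcal F}}
\def\Jc{{\mathcal J}}
\def\Nc{{\mathcal N}}
\def\Pc{{\mathcal P}}
\def\one{{\mathbf 1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Finite Sums of Variables Independent of a Sigma Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a bounded $m$-dimensional random variable and $\Ac$ a sub sigma algebra, and suppose that a uniform variable independent of the pair is available. We show that the conditional moments of $X$ up to order $t$ are constant if and only if $X$ is a sum of $2t+1$ bounded variables, any $t$ of which are jointly independent of $\Ac$. The number $2t+1$ cannot be lowered, and the terms can be generated from $X$ without access to $\Ac$. For uniformly nondegenerate conditional laws we also treat more general independence requirements. For unbounded $X$ and $0<p<\infty$ we determine when $X$ is a finite sum of $L^p$ variables, each independent of $\Ac$. Three terms then suffice, and two in general do not.
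\end{abstract}
\maketitle

\section{Notation and Preliminaries}

Throughout, $\Ac$ is a sub $\sigma$-algebra of a probability space $(\Omega,\Fc,\Pr)$ and $X$ is a random variable with values in $\Rr^m$. Delbaen and Majumdar \cite{DM1} studied the best $L^2$ approximation of $X$ by a variable independent of $\Ac$, where $\Ac$ describes a bias that is to be removed. They observed that their problem comes down to passing from variables uncorrelated with $\Ac$ to variables independent of it. In \cite{DM2} they iterated the approximation and wrote $X-\Er[X\mid\Ac]$, for $X\in L^2$, as an infinite series of variables independent of $\Ac$. We ask two questions. When is there an exact representation with finitely many terms? And how many of the terms can be looked at together before information about $\Ac$ reappears?

We say that $X$ has \emph{constant moments up to order $t$} if $X\in L^t$ and $\Er[X^\alpha\mid\Ac]$ is almost surely constant for every multi-index with $|\alpha|\le t$. For bounded $X$ these conditions lead from being uncorrelated with $\Ac$ ($t=1$) to being independent of $\Ac$ (all $t$). Each of them turns out to be equivalent to a statement about exact independence. The results are as follows.
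\begin{enumerate}
\item A bounded $X$ has constant moments up to order $t$ if and only if it is a sum of $2t+1$ bounded variables, any $t$ of which are jointly independent of $\Ac$ (Theorem \ref{main}). For no $t\ge1$ and no $m$ can $2t+1$ be replaced by $2t$ (Theorem \ref{two}).
\item One may prescribe which groups of terms have to be independent of $\Ac$. Suppose that no two of these groups together contain all the terms, and that $X$ is bounded with uniformly nondegenerate conditional laws. Then the existence of a decomposition with bounded terms is again equivalent to a moment condition (Theorem \ref{general}). Neither the condition on the groups nor nondegeneracy can be omitted.
\item For $1<p<\infty$, a possibly unbounded $X$ is a finite sum of $L^p$ variables, each independent of $\Ac$, if and only if
$$\int_0^\infty r^{p-1}\,\big\Vert\Pr[\,|X|>r\mid\Ac]\big\Vert_\infty\,dr<\infty$$
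and $\Er[X\mid\Ac]$ is constant. Three terms are then enough, and three may be needed. There are also exact criteria for $0<p\le1$ (Theorem \ref{span}). The case $p=2$ identifies the linear span of the set over which \cite{DM1} minimises.
\end{enumerate}
In all constructions we suppose that there is a variable $U$, uniform on $[0,1]$ and independent of $\Ac\vee\sigma(X)$. This is more than is asked in \cite{DM1}, where $U$ is only independent of $\Ac$. It can always be arranged by passing to $\Omega\times[0,1]$. The negative results hold on every extension of the probability space.

The closest earlier results that we know concern $t=1$. Mao, Wang and Wang \cite{MWW} describe the laws of sums of three uniform variables. Hua, Song and Tudose \cite{HST} show that a vector dominated in convex order by a standard Gaussian vector is a sum of three standard Gaussian vectors. Applied to the conditional laws of a bounded $X$, the first result gives the decomposition in (1) for $t=m=1$. The second gives it for $t=1$ and every $m$, with Gaussian instead of bounded terms. Neither controls the joint law of two terms, or covers variables that are only in $L^p$. For general $t$ and $X$ with values in $\{0,1,\dots,n\}$, the symmetrisation of Minsky and Papert \cite{MP} gives a decomposition into $n$ bits. This is familiar in the theory of bounded indistinguishability \cite{BIVW}, but the number of terms grows with the number of values of $X$.

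Our method is to cut a point $x$ into random pieces in such a way that the law of any $t$ pieces is a polynomial of degree at most $t$ in $x$. On the line we combine symmetrisation with the classical sharing of a secret modulo $1$, see \cite{CK}. From this we derive a device that turns a linear functional on polynomials, which need not be positive, into a probability measure with bounded support. The remaining problems for bounded $X$ are then algebraic. Unbounded variables are treated one dyadic scale at a time.

We write $[n]=\{1,\dots,n\}$, always with $n\ge2$. For $y=(y_1,\dots,y_n)\in(\Rr^m)^n$ and $T\subset[n]$ we put $y_T=(y_i)_{i\in T}$ and $S(y)=y_1+\dots+y_n$. The conditional law of $X$ given $\Ac$ is denoted by $\mu_\omega$. A variable is independent of $\Ac$ exactly when its conditional law is almost surely constant. Kernels are turned into random variables by the following standard fact.

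\begin{lemma}\label{rand}
Let $Q(\omega,x,\cdot)$ be a probability kernel into a Polish space, measurable for the product of $\Ac$ and the Borel sets of $\Rr^m$. There is a variable $Y$ whose conditional law given $\Ac\vee\sigma(X)$ is $Q(\omega,X(\omega),\cdot)$. If $Q$ does not depend on $\omega$, then $Y$ can be taken to be a Borel function of $(X,U)$.
\end{lemma}

Indeed, one takes $Y=h(Q(\omega,X,\cdot),U)$, where $h$ is the function of Blackwell and Dubins \cite{BD}. This is a Borel function such that $h(\nu,U)$ has law $\nu$ for every probability measure $\nu$. Since $U$ yields two independent uniform variables, we may randomise twice in succession.

\section{Splitting a Real Number}

\begin{definition}
Let $B\subset\Rr^m$ be a bounded Borel set with nonempty interior. A splitting of $B$ into $n$ parts is a probability kernel $(Q_x)_{x\in B}$ into a bounded subset of $(\Rr^m)^n$ such that $Q_x[S=x]=1$ for every $x\in B$. It has degree at most $d$ on $T\subset[n]$ if there are finite signed measures $M_\alpha$ such that, for every $x\in B$, the law of $y_T$ under $Q_x$ is
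$$\sum_{|\alpha|\le d}x^\alpha M_\alpha .$$
\end{definition}

It is equivalent to ask that $x\mapsto\int f(y_T)\,Q_x(dy)$ be a polynomial of degree at most $d$ for each bounded Borel $f$. This is because the coefficients of such a polynomial are fixed linear combinations of its values at finitely many points of $B$. The maps $y_i\mapsto cy_i+v/n$, $c>0$, turn a splitting of $B$ into a splitting of $cB+v$ with the same degrees. Hence a splitting of one set gives a splitting of every ball.

\begin{proposition}\label{carry}
There is a splitting $Q$ of $[0,1)$ into $n$ parts, all lying in $[-1,1)$, such that
\begin{enumerate}
\item $Q$ has degree at most $|T|$ on $T$ whenever $2|T|<n$,
\item for each polynomial $g$ on $\Rr^n$, the function $x\mapsto\int g\,dQ_x$ is a polynomial on $[0,1)$.
\end{enumerate}
\end{proposition}

{\bf Proof} Let $W_1,\dots,W_{n-1}$ be independent and uniform on $[0,1)$, and let $W_n$ be the fractional part of $x-W_1-\dots-W_{n-1}$. Whatever the value of $x$, any $n-1$ of these $n$ variables are independent and uniform. The carry
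$$C=W_1+\dots+W_n-x$$
is an integer with $0\le C\le n-1$. Given $W$, choose a set $I\subset[n]$ uniformly among those with $C$ elements, and put
$$Y_i=W_i-\one_I(i).$$
Then $S(Y)=x$. We let $Q_x$ be the law of $Y$.

Write $(c)_j=c(c-1)\cdots(c-j+1)$. If $|T|=k$ and $f$ is bounded and Borel, then
\begin{equation}\label{hyper}
\Er[f(Y_T)]=\sum_{T'\subset T}\Er\left[f(W_T-\one_{T'})\,\frac{(C)_{|T'|}\,(n-C)_{k-|T'|}}{(n)_k}\right].
\end{equation}
The fraction is a polynomial of degree $k$ in $C$. We substitute $C=\sum W_i-x$ and expand. This gives a linear combination of terms $x^l\,\Er[f(W_T-\one_{T'})W^\gamma]$ with $l+|\gamma|\le k$. Each of these expectations involves at most $2k$ of the $W_i$. If $2k<n$ it therefore does not depend on $x$. This proves (1).

For (2) we use \eqref{hyper} with $T=[n]$ and distinguish the values $c$ of $C$. On $\{C=c\}$ we have $W_n=x+c-\sum_{i<n}W_i$. So $\int g\,dQ_x$ is a finite sum of integrals of polynomials in $(x,w)$ over the sets
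$$\Big\{w\in[0,1)^{n-1}\ \Big|\ x+c-1<\sum w_i\le x+c\Big\}.$$
The indicator of the cube equals $\sum_{e\in\{0,1\}^{n-1}}(-1)^{|e|}\one_{\{w\ge e\}}$. It thus suffices to integrate over sets $\{w\ge e,\ \sum w_i\le x+j\}$ with $j$ an integer. If $j<|e|$ this set is empty for all $x\in[0,1)$. Otherwise it is the image of the standard simplex under $w\mapsto e+(x+j-|e|)w$, and the integral is a polynomial in $x$.\hfill$\Box$

\medskip
Splitting the $m$ coordinates of a vector independently gives degree at most $m|T|$, which is too much for our purpose. To bring the degree down we will use the following algebraic consequence of the proposition.

\begin{lemma}\label{functional}
There is a linear functional $w$ on $\Rr[a_1,\dots,a_n]$ such that
\begin{enumerate}
\item $w(1)=1$ and $w((a_1+\dots+a_n)g)=w(g)$ for every $g$,
\item $w(a^\gamma)=0$ if $a^\gamma$ depends only on $a_T$, where $2|T|<n$ and $|\gamma|>|T|$.
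\end{enumerate}
\end{lemma}

{\bf Proof} Let $w(a^\gamma)$ be the coefficient of $x^{|\gamma|}$ in the polynomial $\int y^\gamma\,Q_x(dy)$. Comparing the coefficients of $x^{|\gamma|+1}$ in $\int S(y)y^\gamma\,dQ_x=x\int y^\gamma\,dQ_x$ gives (1). Part (1) of Proposition \ref{carry} gives (2).\hfill$\Box$

\section{Families of Coalitions and Formal Splittings}

A \emph{family of coalitions} is a nonempty collection $\Delta$ of proper subsets of $[n]$ that is stable under taking subsets. A \emph{$\Delta$-decomposition} of $X$ is an identity $X=Y_1+\dots+Y_n$ in which $Y_T$ is independent of $\Ac$ for each $T\in\Delta$. Following Hirt and Maurer \cite{HM}, we say that $\Delta$ \emph{satisfies $Q^2$} if no two of its members have union $[n]$. The family of all sets with at most $t$ elements satisfies $Q^2$ exactly when $n\ge2t+1$. The induction in the next proof is the one used in \cite{HM} for secure computation.

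\begin{proposition}\label{poly}
Let $\Delta$ satisfy $Q^2$. There is an integer $d=d(\Delta,m)$ such that every ball in $\Rr^m$ has a splitting into $n$ parts with degree at most $d$ on each $T\in\Delta$.
\end{proposition}

{\bf Proof} Since coordinates can be split independently, we may take $m=1$. We use induction on the number of maximal members of $\Delta$. If there are at most two, some index $i$ belongs to no member. We then put $y_i=x$ and $y_j=0$ for $j\ne i$.

Otherwise choose three different maximal members $T_1,T_2,T_3$. Let $\Delta_j$ consist of the subsets of the maximal members other than $T_j$. Each $T\in\Delta$ belongs to at least two of the $\Delta_j$. The induction hypothesis applies to the three families, and we let $d'$ be a degree that serves for all of them.

Split $x\in[0,1)$ by Proposition \ref{carry} into $3(4d'+1)$ parts $Z_i$. Arrange these in three blocks of length $4d'+1$, with sums $V_1,V_2,V_3$. Given $Z$, split each $V_j$ by the splitting for $\Delta_j$, independently for $j=1,2,3$. This gives vectors $Y^j\in\Rr^n$. The vector $Y=Y^1+Y^2+Y^3$ is bounded and $S(Y)=x$.

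Let $T\in\Delta$, say $T\in\Delta_2\cap\Delta_3$, and let $f$ be bounded and Borel. Then
$$\Er[f(Y_T)\mid Z]=\sum_{k,l\le d'}g_{kl}(V_1)\,V_2^k\,V_3^l$$
with bounded Borel functions $g_{kl}$ that do not depend on $x$. After expanding the powers, each term depends on at most $(4d'+1)+2d'=6d'+1$ of the $Z_i$. As $2(6d'+1)<3(4d'+1)$, its expectation is a polynomial in $x$ of degree at most $6d'+1$.\hfill$\Box$

\medskip
Let $\Pc$ be the space of real polynomials in $b=(b_1,\dots,b_n)\in(\Rr^m)^n$.

\begin{definition}
A formal splitting of $x\in\Rr^m$ is a linear map $L\colon\Pc\to\Rr$ such that $L(1)=1$ and $L(u(S)\,g)=u(x)L(g)$ for every $g\in\Pc$ and every polynomial $u$ on $\Rr^m$.
\end{definition}

No positivity is required of $L$. The next proposition reduces all questions of positivity to finitely many inequalities.

\begin{proposition}\label{transfer}
Let $\Delta$ satisfy $Q^2$. There are a finite set $\Gamma$, splittings $P^z$ of the closed unit ball and polynomials $h_z\in\Pc$, $z\in\Gamma$, with the following properties. We have $\sum_zh_z=1$ and $h_z(0)>0$. For each $T\in\Delta$ and each bounded Borel $f$ there is a polynomial $F\in\Pc$, depending only on $b_T$, such that
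\begin{equation}\label{tr}
\sum_{z\in\Gamma}L(h_z)\int f(y_T)\,P^z_x(dy)=L(F)
\end{equation}
for all $|x|\le1$ and all formal splittings $L$ of $x$.
\end{proposition}

{\bf Proof} Take $d$ from Proposition \ref{poly} and let $G=\{0,\dots,d\}^m$. Let $\ell_v$, $v\in G$, be the Lagrange polynomials of this grid. They reproduce all polynomials of degree at most $d$ in each variable. For $\xi\in\Rr^m$ put
$$q_v(\xi)=\frac1{|G|}\sum_{e\in G}\ell_v(\xi+e).$$
Then $q_v(0)=1/|G|$. Interpolating $v\mapsto(\xi-v)^\alpha$ we find, for $|\alpha|\le d$,
\begin{equation}\label{lag}
\sum_{v\in G}q_v(\xi)(\xi-v)^\alpha=\frac1{|G|}\sum_{e\in G}(-e)^\alpha .
\end{equation}
The right side does not depend on $\xi$. For $\alpha=0$ we get $\sum_vq_v=1$.

Let $\Gamma=G^n$ and $h_z(b)=\prod_iq_{z_i}(b_i)$. Let $P$ be the splitting from Proposition \ref{poly} of a ball that contains all points $x-S(z)$ with $|x|\le1$, $z\in\Gamma$. We define $P^z_x$ as the image of $P_{x-S(z)}$ under $y\mapsto z+y$. This is a splitting of the unit ball.

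For $T\in\Delta$, the function $\xi\mapsto\int f(z_T+y_T)P_\xi(dy)$ is a polynomial $\phi_{z_T}$ of degree at most $d$, and
$$\int f(y_T)\,P^z_x(dy)=\phi_{z_T}(x-S(z)).$$
Hence \eqref{tr} holds with
$$F(b)=\sum_{z\in\Gamma}\ \prod_{i=1}^nq_{z_i}(b_i)\ \phi_{z_T}\Big(\sum_{i=1}^n(b_i-z_i)\Big).$$
Expand the last factor into products $\prod_i(b_i-z_i)^{\alpha_i}$. Here $|\alpha_i|\le d$ and the coefficients depend only on $z_T$. For $i\notin T$ we can therefore sum over $z_i$ by \eqref{lag}, and $b_i$ disappears.\hfill$\Box$

\section{Necessary Conditions}

\begin{lemma}\label{nec}
Let $X=Y_1+\dots+Y_n$ with $Y_i\in L^t$. If $Y_T$ is independent of $\Ac$ whenever $|T|\le t$, then $X$ has constant moments up to order $t$.
\end{lemma}

{\bf Proof} For $|\alpha|\le t$, the variable $X^\alpha$ is a sum of integrable monomials, each involving at most $t$ of the $Y_i$.\hfill$\Box$

\medskip
For unbounded variables there are further conditions. Let $\theta(x)=x/\max(1,|x|)$, and for $k\ge0$ put
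\begin{align*}
\tau_k&=\big\Vert\Pr[\,|X|>2^k\mid\Ac]\big\Vert_\infty,\\
\rho_k&=\big\Vert\Er[\theta(2^{-k}X)\mid\Ac]-\Er[\theta(2^{-k}X)]\big\Vert_\infty .
\end{align*}

\begin{lemma}\label{nectail}
Let $0<p<\infty$. If $X$ is a finite sum of $L^p$ variables, each independent of $\Ac$, then
\begin{equation}\label{cond}
\sum_{k\ge0}2^{kp}(\tau_k+\rho_k)<\infty.
\end{equation}
\end{lemma}

{\bf Proof} Let $X=Y_1+\dots+Y_n$ and $e_k=\sum_i\Pr[\,|Y_i|>2^k/n]$, so that $\sum2^{kp}e_k<\infty$. The event $\{\max_i|Y_i|>2^k/n\}$ has conditional probability at most $e_k$. Outside this event $|X|\le2^k$ and $\theta(2^{-k}X)=\sum_i\theta(2^{-k}Y_i)$. The last sum has constant conditional expectation. Hence $\tau_k\le e_k$ and $\rho_k\le2(n+1)e_k$.\hfill$\Box$

\begin{lemma}\label{simple}
For $p>1$, condition \eqref{cond} holds if and only if $\sum2^{kp}\tau_k<\infty$ and $\Er[X\mid\Ac]$ is constant. For $p<1$ it holds if and only if $\sum2^{kp}\tau_k<\infty$.
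\end{lemma}

{\bf Proof} Let $p>1$. Condition \eqref{cond} gives $X\in L^p$ and $2^k\rho_k\to0$. Since $2^k\theta(2^{-k}X)\to X$ in $L^1$, the conditional mean is constant. Conversely, if it is constant, then $|\theta(x)-x|\le|x|\one_{\{|x|>1\}}$ gives $\rho_k\le4\sum_{j\ge k}2^{j-k}\tau_j$. For $p<1$ we use $|\theta(x)|=\min(1,|x|)$, which gives $\rho_k\le2^{1-k}(1+\sum_{j<k}2^j\tau_j)$. In both cases we multiply by $2^{kp}$, sum over $k$ and change the order of summation.\hfill$\Box$

\section{The Construction for Bounded Variables}

\begin{theorem}\label{split}
Let $t\ge1$. Every ball in $\Rr^m$ has a splitting into $2t+1$ parts that has degree at most $|T|$ on each set $T$ with $|T|\le t$.
\end{theorem}

{\bf Proof} Let $n=2t+1$ and apply Proposition \ref{transfer} to the family of sets with at most $t$ elements. With $w$ from Lemma \ref{functional} we define
$$L_x(g)=w\big(a\mapsto g(a_1x,\dots,a_nx)\big),\qquad g\in\Pc.$$
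By part (1) of that lemma, $L_x$ is a formal splitting of $x$. For fixed $g$, $L_x(g)$ is a polynomial in $x$ with value $g(0)$ at the origin. So the finitely many numbers $L_x(h_z)$ are positive for $x$ in a small ball around $0$, and their sum is $1$. On this ball
$$Q_x=\sum_{z\in\Gamma}L_x(h_z)\,P^z_x$$
is a splitting.

For $|T|\le t$, \eqref{tr} gives $\int f(y_T)\,dQ_x=L_x(F)$, where $F$ depends only on $b_T$. Consider a monomial of $F$ and let $\gamma_i$ be its degree in $b_i$. Its image under $L_x$ is $w(a^\gamma)$ times a monomial of degree $|\gamma|$ in $x$. By part (2) of Lemma \ref{functional} this vanishes if $|\gamma|>|T|$. Hence $Q$ has degree at most $|T|$ on $T$. An affine change gives every other ball.\hfill$\Box$

\begin{theorem}\label{main}
For a bounded $X$ and $t\ge1$ the following are equivalent.
\begin{enumerate}
\item $X$ has constant moments up to order $t$.
\item $X$ is a finite sum of variables $Y_i\in L^t$ such that $Y_T$ is independent of $\Ac$ whenever $|T|\le t$.
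\item $X$ is a sum of $2t+1$ bounded variables $Y_i$ such that $Y_T$ is independent of $\Ac$ whenever $|T|\le t$.
\end{enumerate}
If $|X|\le R$, then in (3) we can take $|Y_i|\le C(m,t)R$ and $Y=\Phi(X,U)$, where the Borel function $\Phi$ depends only on $m$, $t$ and $R$. One can take $C(1,t)=3$.
\end{theorem}

{\bf Proof} Clearly (3) implies (2), and (2) implies (1) by Lemma \ref{nec}. Suppose (1). Dilate the splitting of the unit ball from Theorem \ref{split} by the factor $R$, and let $Y=\Phi(X,U)$ be given by Lemma \ref{rand}. Then $S(Y)=X$. For $|T|\le t$ the conditional law of $Y_T$ given $\Ac$ is
\begin{equation}\label{leak}
\sum_{|\alpha|\le|T|}\Er[X^\alpha\mid\Ac]\,M_{T,\alpha}
\end{equation}
with fixed signed measures $M_{T,\alpha}$. By (1) it is constant. For $m=1$ we may use Proposition \ref{carry} instead, transported to $[-R',R')$ with $R'=9R/7$. This gives $|Y_i|\le2R'+R'/3=3R$.\hfill$\Box$

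\begin{remark}{\rm Formula \eqref{leak} holds for every bounded $X$. Someone who observes only $X$ can therefore distribute it over $2t+1$ parties in such a way that the joint law of any $t$ shares depends on $\Ac$ only through the conditional moments up to order $t$. No decomposition in $L^t$ hides more. Indeed, by the proof of Lemma \ref{nec}, these moments can be computed from the conditional laws of the $Y_T$, $|T|\le t$.}\end{remark}

We turn to other families of coalitions. Let $t(\Delta)$ be the largest integer $t$ such that all sets with $t$ elements belong to $\Delta$. We call a bounded $X$ \emph{nondegenerate of order $t$} if the smallest eigenvalue of the matrix
$$\big(\Er[X^{\alpha+\beta}\mid\Ac]\big)_{|\alpha|,|\beta|\le t}$$
is bounded below by a positive constant. By weak$^*$ compactness this holds for every $t$ if the laws $\mu_\omega$ have uniformly bounded densities.

\begin{theorem}\label{general}
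Let $\Delta$ satisfy $Q^2$, let $t=t(\Delta)$, and let $X$ be bounded and nondegenerate of order $t$. Then $X$ has a $\Delta$-decomposition with bounded terms if and only if $X$ has constant moments up to order $t$.
\end{theorem}

So only the smallest set outside $\Delta$ matters, however large the members of $\Delta$ are.

\medskip
{\bf Proof} Necessity is Lemma \ref{nec}. For sufficiency we may suppose that $|X|\le1$ and $\{1,\dots,t+1\}\notin\Delta$. On $(\Rr^m)^n$ we use the coordinates $s=S(b)$ and $\eta=(b_2,\dots,b_n)$. Let $\Jc\subset\Pc$ be the span of the polynomials that depend only on $b_T$ for some $T\in\Delta$. Let $\Nc$ be the span of the monomials $s^\alpha\eta^\gamma$ with $|\alpha|>t$. Both spaces are graded by degree. The homogeneous parts of degree $k$ are denoted by $\Pc_k,\Jc_k,\Nc_k$.

\emph{Step 1. We show that $\Jc\cap\Nc=\{0\}$.} Each $T\in\Delta$ omits one of the indices $1,\dots,t+1$. So for every $v\in\Rr^m$ the operator $\prod_{i=1}^{t+1}(v\cdot\nabla_{b_i})$ annihilates $\Jc$. In the new coordinates this operator is
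$$(v\cdot\nabla_s)\prod_{i=2}^{t+1}(v\cdot\nabla_s+v\cdot\nabla_{\eta_i}).$$
Suppose $0\ne F\in\Jc\cap\Nc$. Let $F_0$ be the part of $F$ of lowest degree $j$ in $s$, so that $j\ge t+1$. Applying the operator and collecting the terms of degree $j-t-1$ in $s$, we get $(v\cdot\nabla_s)^{t+1}F_0=0$ for all $v$. Hence $F_0$ has degree at most $t$ in $s$, a contradiction.

\emph{Step 2. We solve the problem for formal splittings.} We look for functions $u_\gamma(\omega,x)$, with $u_0=1$, and put
$$L_{\omega,x}(s^\alpha\eta^\gamma)=x^\alpha u_\gamma(\omega,x),\qquad\Lambda_\omega(g)=\int L_{\omega,x}(g)\,\mu_\omega(dx).$$
Each $L_{\omega,x}$ is then a formal splitting of $x$. For $\gamma\ne0$ we will choose bounded $\Ac$-measurable variables $c_{\alpha,\gamma}$, $|\alpha|\le t$. We then let $u_\gamma(\omega,\cdot)$ be the polynomial of degree at most $t$ for which
$$\Lambda_\omega(s^\alpha\eta^\gamma)=c_{\alpha,\gamma}(\omega),\qquad|\alpha|\le t.$$
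By nondegeneracy this polynomial exists and is unique, and its coefficients are bounded and $\Ac$-measurable.

The choice is made by induction on $k=|\alpha|+|\gamma|$. For $k\le t$ we take $c_{\alpha,\gamma}=0$. Because the moments are constant, $\Lambda_\omega$ does not depend on $\omega$ on $\Pc_k$ for these $k$.

Let $k>t$. A monomial $s^\alpha\eta^\gamma\in\Nc_k$ has $|\gamma|\le k-t-1$. So either $\gamma=0$, or all $c_{\beta,\gamma}$ with $|\beta|\le t$ have been chosen. Thus $\Lambda_\omega$ is already defined on $\Nc_k$, and its value on each element is bounded and $\Ac$-measurable. By Step 1 there is a linear projection $\Pi_k$ of $\Pc_k$ onto $\Nc_k$ that vanishes on $\Jc_k$. For $|\alpha|\le t$ and $|\alpha|+|\gamma|=k$ we have $\gamma\neq0$, and we put
$$c_{\alpha,\gamma}(\omega)=\Lambda_\omega\big(\Pi_k(s^\alpha\eta^\gamma)\big).$$
Then $\Lambda_\omega=\Lambda_\omega\circ\Pi_k$ on $\Pc_k$, so $\Lambda_\omega$ vanishes on $\Jc_k$. Altogether, outside a null set, the restriction of $\Lambda_\omega$ to $\Jc$ does not depend on $\omega$.

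\emph{Step 3. We pass to probability measures.} For $0<\varepsilon\le1$ the map $g\mapsto L_{\omega,x}(g(\varepsilon\,\cdot))$ is a formal splitting of $\varepsilon x$. Each $u_\gamma$ is bounded for $|x|\le1$. So the value of this map at $h_z$ tends to $h_z(0)>0$ as $\varepsilon\to0$, uniformly in $\omega$ and in $|x|\le1$. For small $\varepsilon$,
$$Q(\omega,x,\cdot)=\sum_{z\in\Gamma}L_{\omega,x}(h_z(\varepsilon\,\cdot))\,P^z_{\varepsilon x}$$
is therefore a probability kernel. Lemma \ref{rand} gives a bounded $Y$ with $S(Y)=\varepsilon X$. For $T\in\Delta$, \eqref{tr} yields $\Er[f(Y_T)\mid\Ac]=\Lambda_\omega(F(\varepsilon\,\cdot))$. This is constant because $F(\varepsilon\,\cdot)\in\Jc$. Hence $Y/\varepsilon$ is the required decomposition.\hfill$\Box$

\section{The Construction for Unbounded Variables}

We now take $t=1$. It is natural to split $X$ at a random scale that is larger than $|X|$ and independent of $\Ac$. The difficulty is that the contribution of a single scale to the conditional mean of $X$ need not be constant. The parameter $v$ in the next lemma passes the resulting error from one scale to the next. Let $\varphi$ be the probability density on $\Rr^m$ proportional to $\exp(-\sqrt{1+|y|^2})$, and let $\varphi_\lambda(y)=\lambda^{-m}\varphi(y/\lambda)$.

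\begin{lemma}\label{three}
There is $\varepsilon>0$, depending only on $m$, with the following property. For $\lambda>0$ and $|x|,|v|\le\varepsilon\lambda$ there is a law of $(Y_1,Y_2,Y_3)$, Borel in $(\lambda,x,v)$, under which $Y_1+Y_2+Y_3=x$ and the three variables have the respective densities
$$\varphi_\lambda-x\cdot\nabla\varphi_\lambda+v\cdot\nabla(\varphi_\lambda-\varphi_{\lambda/2}),\qquad\varphi_\lambda,\qquad\varphi_\lambda*\varphi_\lambda .$$
\end{lemma}

{\bf Proof} By scaling we may take $\lambda=1$. In this proof the indices $k,l$ refer to coordinates. Put
$$g_{kl}(y)=-x_kx_l\int_0^1(1-u)\varphi(y-ux)\,du-v_ky_l\int_{1/2}^1\varphi_r(y)\,\frac{dr}r.$$
Taylor's formula and the identity $r\,\partial_r\varphi_r=-\operatorname{div}(y\varphi_r)$ give
$$\sum_{k,l}\partial_k\partial_lg_{kl}=\varphi-x\cdot\nabla\varphi-\varphi(\cdot-x)+v\cdot\nabla(\varphi-\varphi_{1/2}).$$
The derivatives of $\varphi$ of order at most two are $O(e^{-|y|})$, and $\varphi$ is at least a positive multiple of $e^{-|y|}$. Since $1/r\ge2-r$, we also have
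$$\int_{1/2}^1(1+|y|)e^{-|y|/r}\,dr\le\tfrac32e^{-|y|}.$$
So for $|x|,|v|\le\varepsilon\le1$, the $g_{kl}$ and their derivatives of order at most two are bounded by $C\varepsilon\,\varphi(y-x)$, where $C$ depends only on $m$. For small $\varepsilon$ the function
$$\varphi(y-x)\varphi(z)+\sum_{k,l}\frac{\partial}{\partial y_k}\Big(\frac{\partial}{\partial y_l}-\frac{\partial}{\partial z_l}\Big)\big(g_{kl}(y)\varphi(z)\big)$$
is therefore nonnegative. The second term has integral zero with respect to $y$, and also over each affine space on which $y+z$ is constant. Its integral with respect to $z$ is $\sum\partial_k\partial_lg_{kl}(y)$. We take this function as the density of $(Y_1,Y_2)$ and put $Y_3=x-Y_1-Y_2$. As $\varphi$ is even, the three densities are as stated.\hfill$\Box$

\begin{theorem}\label{span}
For $0<p<\infty$ and any random variable $X\colon\Omega\to\Rr^m$ the following are equivalent.
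\begin{enumerate}
\item $X$ is a finite sum of $L^p$ variables, each independent of $\Ac$.
\item $\sum_{k\ge0}2^{kp}(\tau_k+\rho_k)<\infty$.
\item $X$ is a sum of three $L^p$ variables, each independent of $\Ac$.
\end{enumerate}
For $p>1$, condition (2) says that $\sum2^{kp}\tau_k<\infty$ and $\Er[X\mid\Ac]$ is constant. For $p<1$ it says only that $\sum2^{kp}\tau_k<\infty$.
\end{theorem}

{\bf Proof} By Lemmas \ref{nectail} and \ref{simple} it remains to show that (2) implies (3). We first choose the scale. For $k\ge1$ let
$$\pi_k=\sum_{j\ge k}2^{p(j-k)/2}\big(\tau_{j-1}+\rho_j+4^{-pj}\big)>0.$$
By (2) we have $\sum2^{kp}\pi_k<\infty$. Moreover $\pi_k\ge\tau_{k-1}+\rho_k$ and $\pi_{k+1}\le2^{-p/2}\pi_k$. Choose $k_0\ge1$ with $\sum_{k>k_0}\pi_k<1$ and redefine $\pi_{k_0}=1-\sum_{k>k_0}\pi_k$.

Let $U'$ be the first of two independent uniform variables obtained from $U$, and let $V$ be the value at $r=|X|$ of
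$$\mu_\omega[\,|x|>r\,]+U'\mu_\omega[\,|x|=r\,].$$
This is the usual randomised distribution transform. So $V$ is uniform conditionally on $\Ac$, and hence independent of $\Ac$. On $\{|X|>2^{k-1}\}$ we have $V\le\tau_{k-1}$. Define an integer valued variable $J\ge k_0$ by
$$\{J\ge k\}=\Big\{V\le\sum_{j\ge k}\pi_j\Big\},\qquad k>k_0.$$
Then $J$ is independent of $\Ac$, $\Pr[J=k]=\pi_k$ and $|X|\le2^J$.

For $k\ge k_0$ put
$$H_k=\Er[X\one_{\{J<k\}}\mid\Ac],\qquad D_k=H_k-\Er[H_k],$$
so that $D_{k_0}=0$. On $\{J<k\}$ we have $X=2^k\theta(2^{-k}X)$. For $k>k_0$ this gives
$$|D_k|\le2^k\big(\rho_k+2\Pr[J\ge k]\big)\le K2^k\pi_k,$$
where $K\ge1$ depends only on $p$. Let
$$v_k=-D_k/\pi_k,\qquad\lambda_k=K2^k/\varepsilon,\qquad\psi_k=\varphi_{\lambda_k}.$$
Then $|X|$ and $|v_J|$ are at most $\varepsilon\lambda_J$. Conditionally on $\Ac$, $X$ and $J$, we draw $(Y_1,Y_2,Y_3)$ from the law of Lemma \ref{three} with parameters $(\lambda_J,X,v_J)$. The sum of the three variables is $X$.

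Given $\Ac$, the variables $Y_2$ and $Y_3$ have the densities $\sum\pi_k\psi_k$ and $\sum\pi_k\,\psi_k*\psi_k$. So they are independent of $\Ac$. They are in $L^p$ because $\sum\pi_k\lambda_k^p<\infty$. Since $|X|\le2^J$, also $Y_1\in L^p$.

The conditional density of $Y_1$ is the sum over $k\ge k_0$ of the nonnegative functions
$$\pi_k\psi_k-(H_{k+1}-H_k)\cdot\nabla\psi_k-D_k\cdot\nabla(\psi_k-\psi_{k-1}).$$
Up to a term that does not depend on $\omega$, this equals
$$D_k\cdot\nabla\psi_{k-1}-D_{k+1}\cdot\nabla\psi_k.$$
The sum over $k\le N$ is therefore a nonrandom function minus $D_{N+1}\cdot\nabla\psi_N$. The norm of the last term in $L^1(\Rr^m)$ is at most $2\varepsilon\Vert\nabla\varphi\Vert_1\pi_{N+1}$, which tends to $0$. So the conditional density of $Y_1$ does not depend on $\omega$.\hfill$\Box$

\begin{remark}{\rm Let $X$ be an unbounded $\Ac$-measurable variable in $L^2$ multiplied by an independent symmetric sign. Then $\Er[X\mid\Ac]=0$ but $\tau_k=1$ for all $k$. So the series of \cite{DM2} cannot always be replaced by a finite sum.}\end{remark}

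\begin{remark}{\rm For $p=1$ the condition on $\rho_k$ is stronger than a constant conditional mean. Let $\Ac$ be generated by one set $A$ with $0<\Pr[A]<1$. Let $X\ge-1$ be integrable with mean zero and vanish outside $A$. Then $\sum2^k\tau_k<\infty$, while $2^k\rho_k$ is a fixed positive multiple of $\Er[(X-2^k)^+]$. So condition (2) holds if and only if $X\in L\log L$. Conditions of this type on truncated means occur in the work of Davis \cite{Davis} and of Figiel and Kalton \cite{FK} on rearrangements.}\end{remark}

\begin{remark}{\rm Delbaen \cite{Del} deduces from \cite{DM2} that a discrete time $L^2$ martingale, in a filtration with atomless innovations, is a series of martingales with independent increments. Our theorems apply to each increment in the same way, provided the filtration contains at each time a new uniform variable, independent of the past and the increment together. The series can then be replaced by three $L^2$ martingales, with increments independent of the past, exactly when each increment satisfies $\sum4^k\tau_k<\infty$. A martingale starting at $0$, with bounded increments and deterministic predictable covariation, is a sum of five martingales, any two of which form a process with independent increments.}\end{remark}

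\section{Cases without a Decomposition}

We first show that $2t+1$ is the right number in Theorem \ref{main} and that $Q^2$ is needed in Theorem \ref{general}.

\begin{theorem}\label{two}
For all $t,m\ge1$ there are $\Ac$ and a bounded $m$-dimensional $X$, nondegenerate of order $t$ and with constant moments up to order $2t$, with the following property. If $\Delta$ does not satisfy $Q^2$, then $X$ has no $\Delta$-decomposition whose terms have a finite exponential moment. In particular $X$ is not a sum of $2t$ bounded variables, any $t$ of which are jointly independent of $\Ac$.
\end{theorem}

{\bf Proof} It suffices to take $m=1$, since we can add further coordinates that are uniform on $[0,1]$ and independent of everything else. For $a>0$ and $b\in\Rr$, let $\ell^{a,b}_j$ be the Lagrange polynomials for the nodes $b+aj$, $0\le j\le2t$. Give the node $b+aj$ the weight
$$\frac1{2t+1}\sum_{e=0}^{2t}\ell^{a,b}_j(e).$$
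For $(a,b)$ in a small open square around $(1,0)$ these weights are positive. They define a law with the same moments up to order $2t$ as the uniform law on $\{0,\dots,2t\}$. Let $(a,b)$ be uniform on the square, let $\Ac=\sigma(a,b)$, and let $X$ have this conditional law. Then $X$ is bounded, its moments up to order $2t$ are constant, and it is nondegenerate of order $t$.

Suppose that $T,T'\in\Delta$ cover $[n]$ and that there is a decomposition as in the statement. Summing over $T$ and over $[n]\setminus T\subset T'$ gives $X=Y+Z$. Each of $Y,Z$ is independent of $\Ac$, and $\Er[e^{c|Y|}]<\infty$ for some $c>0$. As $(X-b)/a$ is an integer,
$$e^{2\pi iY/a}=e^{2\pi ib/a}\,e^{-2\pi iZ/a}.$$
We take conditional expectations and obtain for the characteristic functions
$$\chi_Y(2\pi/a)=e^{2\pi ib/a}\chi_Z(-2\pi/a).$$
This holds for almost all $(a,b)$, and by continuity on the whole square. The left side does not depend on $b$, so both sides vanish. Thus $\chi_Y$ vanishes on an interval. But $\chi_Y$ is analytic in a strip around the real axis and $\chi_Y(0)=1$, a contradiction.\hfill$\Box$

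\medskip
Together with Proposition \ref{poly} this characterises $Q^2$. A family $\Delta$ satisfies $Q^2$ if and only if there is a finite $d$ such that every bounded $X$ with constant moments up to order $d$ has a $\Delta$-decomposition with bounded terms. The next example shows that $d=t(\Delta)$ is not always enough for degenerate $X$.

\begin{proposition}
There are a family $\Delta$ satisfying $Q^2$ with $t(\Delta)=2$, and a bounded real $X$ with constant moments up to order $2$, such that $X$ has no $\Delta$-decomposition in $L^4$.
\end{proposition}

{\bf Proof} Let $n=9$ and let $\Delta$ consist of the sets with at most four elements that do not contain $\{1,2,3\}$. Let $\Ac$ be generated by a variable $\zeta$ that is uniform on $\{-1,0,1\}$. The roots of $x^2=\zeta x+1$ have opposite signs. Given $\Ac$, let $X$ take these two values with mean zero. Then $\Er[X^2\mid\Ac]=1$ and $\Er[X^4\mid\Ac]=\zeta^2+1$.

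Given a $\Delta$-decomposition in $L^4$, put $Z_1=Y_1+Y_4+\dots+Y_9$, $Z_2=Y_2$, $Z_3=Y_3$ and $R=Z_1^2+Z_2^2+Z_3^2$. A monomial of degree at most four in at most two of the $Z_i$ has constant conditional expectation. The polynomials $R$, $XR$ and $X^4-6X^2R$ consist of such monomials. For the last one, note that the coefficient of $Z_1^2Z_2Z_3$ is $12-6\cdot2=0$. Since $X^2R=\zeta XR+R$, it follows that $\Er[X^4\mid\Ac]$ is an affine function of $\zeta$. But $\zeta^2+1$ is not.\hfill$\Box$

\medskip
Finally, three terms are needed in Theorem \ref{span}. The reason is a loss of one moment, which is known for coboundaries in ergodic theory, see \cite{Kw} and \cite{AR}.

\begin{proposition}
Let $0<p<\infty$. There are $\Ac$ and a real $X$ such that $X$ is a sum of three, but not of two, $L^p$ variables that are each independent of $\Ac$.
\end{proposition}

{\bf Proof} Let $\Ac$ be generated by a set $A$ with $0<\Pr[A]<1$, and take $\max(1,p)<q<p+1$. Choose $X\in L^q\setminus L^{p+1}$ with $X\ge-1$, $\Er[X]=0$ and $X=0$ outside $A$. By Theorem \ref{span}, $X$ is a sum of three variables in $L^q\subset L^p$, each independent of $\Ac$.

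Suppose $X=Y-Z$, where each of $Y,Z\in L^p$ is independent of $\Ac$. As $Y=Z$ outside $A$, the two variables have the same law. The function $G_N(y)=\int_0^y|u|^p\one_{\{|u|\le N\}}\,du$ is bounded, so $G_N(Y)-G_N(Z)$ has mean zero. Because $Y\ge Z-1$, its negative part is at most $(|Z|+1)^p$. Letting $N\to\infty$ in the positive part gives
$$\Er\Big[\one_{\{X>0\}}\int_Z^Y|u|^p\,du\Big]\le\Er[(|Z|+1)^p]<\infty .$$
On $\{X>0\}$ the inner integral is at least $2^{-p}X^{p+1}/(p+1)$. Hence $X\in L^{p+1}$, a contradiction.\hfill$\Box$

\end{document}
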